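\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathsf{P}}
\allowdisplaybreaks

\begin{document}
\title{The Direct-Sum Problem for Randomness\\ in Three-Secret Sharing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In three-secret sharing, a dealer encodes a triple of secrets from a known domain $\cS$ into three shares, and each pair of shares must disclose one secret and nothing further. Anilkumar et al.\ found the dealer's minimum randomness $\rho(\cS)$ for all binary domains, and asked whether sharing $n$ triples together can cost less than $n\rho(\cS)$. We answer this for every binary domain under perfect security. There is no saving unless $\cS$ is, up to symmetry, the chain $\{000,001,011,111\}$. For the chain, one triple needs $3$ bits, while the amortized cost lies between $2.653$ and $3-2\cdot10^{-6}$. Over larger alphabets the saving can approach one bit per triple. We also prove a closed-form lower bound on $\rho(\cS)$ for arbitrary finite domains. It is never weaker than their information-theoretic bound, and it is exact for every binary domain.
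\end{abstract}

\section{Introduction}
This paper concerns three-secret sharing (3SS), as formulated by Anilkumar, Rajesh, Narayanan, Prabhakaran and Prabhakaran~\cite{ARNPP}. A dealer holds secrets $(x_1,x_2,x_3)$ from a public set $\cS$ and places a share on each edge of a triangle. The party at vertex $i$ reads the two adjacent shares. It must recover $x_i$, and the distribution of what it reads must be determined by $x_i$. The least number of random bits with which the dealer can do this is denoted $\rho(\cS)$.

A dealer with $n$ triples can share them separately, using $n\rho(\cS)$ bits. The \emph{direct-sum} problem, familiar from communication complexity~\cite{FKNN}, asks whether sharing them jointly can be cheaper. It was posed for 3SS in~\cite{ARNPP}. Our main result solves it for all $255$ non-empty domains $\cS\subseteq\{0,1\}^3$, with perfect correctness and privacy. For $231$ of them, separate sharing is optimal for every $n$. The other $24$ are the images, under negation and permutation of coordinates, of the \emph{chain}
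\[
\cC=\{000,001,011,111\}.
\]
For these, we give a joint scheme that is strictly cheaper. Its saving per triple is very small and its block length is very large. For a variant of the chain over larger alphabets, a simpler scheme saves almost a full bit per triple.

Entropy bounds for sharing several secrets appear in~\cite{BM,Mas}. Data, Prabhakaran and Prabhakaran~\cite{DPP} related the sharing of correlated secrets to three-party secure computation. They also showed that relaxing perfect security to asymptotic security can make such computation cheaper. The savings obtained here need no such relaxation. More recently, Marszalik~\cite{Mar} replaced the triangle by other graphs. That work treats a single instance with one-bit secrets. It classifies all domains on $K_4$ and characterizes when one random bit is enough on a general graph.

Lower bounds for 3SS carry over to secure computation, because the transcripts on the three links can serve as shares~\cite{DPP,ANPP}. In this way we show that $n\log6$ random bits are necessary when two parties with $n$-bit inputs let a third learn their bitwise AND with perfect security. This matches $n$ runs of the protocol of Feige, Kilian and Naor~\cite{FKN}. Its optimality for a single AND was proved by Pillai et al.~\cite{PPPS}.

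The closest earlier work is~\cite{ARNPP}. It sorts the binary domains into $21$ families and determines $\rho$ for each. Its general lower bound, which extends to $n$ triples, is tight for $19$ families. Families 13 (the graph of AND) and 14 (the chain) are handled there by case analyses that apply to one triple only. We use the classification and the single-triple schemes of~\cite{ARNPP}. Our lower bounds also rely on \emph{distribution switching}~\cite{DPP,ARNPP}, the principle that privacy allows different entropy terms to be bounded under different distributions of the secrets.

Section~\ref{sec:lb} gives a closed-form lower bound that subsumes the general bound of~\cite{ARNPP} and makes both case analyses unnecessary. Section~\ref{sec:binary} solves the direct-sum problem for binary secrets. Section~\ref{sec:disc} discusses larger alphabets and what remains open.

\section{Problem Setup}
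Logarithms are binary, $h$ is the binary entropy function, and $i,j,k$ denote distinct elements of $\{1,2,3\}$. A \emph{domain} is a non-empty finite set $\cS\subseteq\cX_1\times\cX_2\times\cX_3$. Symbols that do not occur in $\cS$ are deleted from the alphabets.

\begin{definition}[\cite{ARNPP}]
A \emph{3SS scheme} for $\cS$ consists of a random variable $R$ on a finite set $\mathcal R$, independent of the secrets, and a map taking $\bm x\in\cS$ and $R$ to shares $(W_{12},W_{23},W_{31})$. Write $W_{ji}=W_{ij}$. The \emph{view} of party $\p_i$ is $(W_{ij},W_{ik})$. For each $i$ we require the following.\\
\textbf{Correctness.} Some function of the view equals $x_i$ with probability one, for every $\bm x\in\cS$.\\
\textbf{Privacy.} The distribution of the view depends on $\bm x$ only through $x_i$.
\end{definition}

\begin{definition}
Let $\rho(\cS)$ be the minimum of $\log|\mathcal R|$ over 3SS schemes for $\cS$. Let $\cS^n$ be the domain of triples of length-$n$ strings that form an element of $\cS$ in each position. The \emph{amortized randomness complexity} is
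\[
\rho_\infty(\cS)=\lim_{n\to\infty}\frac{\rho(\cS^n)}n=\inf_{n\ge1}\frac{\rho(\cS^n)}n .
\]
\end{definition}
The limit exists and equals the infimum because $\rho(\cS^n)$ is subadditive in $n$.

We will use the basic scheme of~\cite{ARNPP}, which we call \emph{padding}. To deliver a value $\tau\in\Z_N$ to $\p_i$, put a fresh uniform $U\in\Z_N$ in one of its shares and $U+\tau$ in the other. Each remaining party sees only one of these, which is uniform and independent of the rest of its view. Padding all three secrets gives
\begin{equation}\label{eq:pad}
\rho(\cS)\le\log\bigl(|\cX_1||\cX_2||\cX_3|\bigr).
\end{equation}

\section{Information-Theoretic Lower Bounds}\label{sec:lb}

\begin{definition}
Let $G_{ij}$ be the bipartite graph on $\cX_i\sqcup\cX_j$ with an edge $(x_i,x_j)$ for each $\bm x\in\cS$. For $u\in\cX_i$, put
\[
d_{ij}(u)=\max_{w\in\cX_k}\bigl|\{\bm x\in\cS:x_i=u,\ x_k=w\}\bigr|.
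\]
Let $D_{ij}(u)$ be the maximum of $d_{ij}(u')$ over all $u'\in\cX_i$ in the component of $u$ in $G_{ik}$. A \emph{class} of $\p_i$ is a maximal subset of $\cX_i$ that lies within one component of $G_{ij}$ and within one component of $G_{ik}$. Define
\begin{align*}
\lambda(\cS)&=\max\sum_{u\in T}d_{ij}(u)D_{ik}(u),\\
\Lambda(\cS)&=\max\sum_{u\in T}\max\{d_{ij}(u)D_{ik}(u),\,d_{ik}(u)D_{ij}(u)\},
\end{align*}
where the outer maxima range over all orderings $(i,j,k)$ and all classes $T$ of $\p_i$.
\end{definition}
Clearly $\lambda\le\Lambda\le2\lambda$. Neither quantity decreases when $\cS$ is enlarged, since components can only grow and the numbers $d_{ij}(u)$ can only increase.

\begin{theorem}\label{thm:lb}
For any domain $\cS$, every 3SS scheme for $\cS$ satisfies $H(R)\ge\log\Lambda(\cS)$, and every 3SS scheme for $\cS^n$ satisfies $H(R)\ge n\log\lambda(\cS)$. In particular,
\[
\rho(\cS)\ge\log\Lambda(\cS),\qquad \rho(\cS^n)\ge n\log\lambda(\cS).
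\]
\end{theorem}

To compare this with earlier work, recall that the residual information $RI(U;V)$ is the minimum of $I(U;V|Q)$ over all $Q$ that are both a function of $U$ and a function of $V$~\cite{WW}. Let $s\in\{1,2\}$. Let $\bm X,\bm X',\bm X''$ take values in $\cS$, with $X_s'$ distributed as $X_s$ and $X_1''$ distributed as $X_1$. Theorem~2 of~\cite{ARNPP} bounds $\rho(\cS)$ below by the supremum of
\begin{multline}\label{eq:old}
H(X_1',X_2'|X_3')+RI(X_s';X_3')\\
+H(X_1'',X_3''|X_2'')+RI(X_1'';X_2'')-H(X_1).
\end{multline}
Even the smaller of our two bounds implies this, as shown in Appendix~\ref{app:compare}.

\begin{proposition}\label{prop:compare}
For every domain, and under every permutation of the parties, \eqref{eq:old} is at most $\log\lambda(\cS)$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Fix a scheme for $\cS$. By privacy, each $u\in\cX_i$ determines a distribution $P_u$ of the view of $\p_i$. Let $H_u$ denote entropy under $P_u$, and let $I_u$ be the mutual information of $W_{ij}$ and $W_{ik}$ under $P_u$.

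Both $\p_i$ and $\p_j$ see $W_{ij}$. Its distribution is therefore a function of $x_i$ and also a function of $x_j$. Hence it is constant on each component of $G_{ij}$.

\begin{claim}\label{cl:cond}
For $u\in\cX_i$, we have $H_u(W_{ij}|W_{ik})\ge\log d_{ij}(u)$.
\end{claim}
\begin{proof}
This is the cut argument of~\cite{DPP,ARNPP}, applied to a single value $u$. Choose $w$ attaining $d_{ij}(u)$, and let $\bm X$ be uniform on $\{\bm x\in\cS:x_i=u,x_k=w\}$. The view of $\p_i$ has distribution $P_u$, and the view of $\p_k$ is independent of $\bm X$. Since the three shares determine $\bm X$,
\begin{align*}
H_u(W_{ij}|W_{ik})&\ge H(W_{ij}|W_{ik},W_{jk})\\
&\ge H(\bm X|W_{ik},W_{jk})=\log d_{ij}(u).\qedhere
\end{align*}
\end{proof}

The second ingredient is an analogue of Kraft's inequality.

\begin{claim}\label{cl:kraft}
Each class $T$ of $\p_i$ satisfies $\sum_{u\in T}2^{-I_u}\le1$.
\end{claim}
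\begin{proof}
All the distributions $P_u$ with $u\in T$ have the same two marginals. Let $\pi$ be the product of these marginals. By the log-sum inequality,
\[
I_u=D(P_u\|\pi)\ge-\log\pi(\operatorname{supp}P_u).
\]
By correctness, the supports are pairwise disjoint.
\end{proof}

Given $u\in\cX_i$, choose $u'$ in its component of $G_{ij}$ with $d_{ik}(u')=D_{ik}(u)$. For fixed secrets the shares are functions of $R$, so
\[
H(R)\ge H_{u'}(W_{ij})+H_{u'}(W_{ik}|W_{ij}).
\]
The first term equals $H_u(W_{ij})$. Applying Claim~\ref{cl:cond} to the second gives
\begin{equation}\label{eq:share}
H_u(W_{ij})\le H(R)-\log D_{ik}(u).
\end{equation}
Another application of Claim~\ref{cl:cond} yields
\begin{align*}
I_u&=H_u(W_{ij})-H_u(W_{ij}|W_{ik})\\
&\le H(R)-\log\bigl(d_{ij}(u)D_{ik}(u)\bigr).
\end{align*}
The same holds with $j$ and $k$ exchanged. For each $u\in T$, insert the stronger of these two inequalities into Claim~\ref{cl:kraft}. The result is $2^{H(R)}\ge\Lambda(\cS)$.

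It remains to show that $\lambda(\cS^n)\ge\lambda(\cS)^n$. For a string $u=(u_1,\dots,u_n)$, we have $d_{ij}(u)=\prod_t d_{ij}(u_t)$. Suppose $u_t$ and $u_t'$ are connected in $G_{ij}$ for every $t$. Then $u$ and $u'$ are connected in the corresponding graph of $\cS^n$: follow a path in one position at a time, holding an edge fixed in each other position. The same is true of $G_{ik}$. Thus $D_{ik}(u)\ge\prod_tD_{ik}(u_t)$, and for every class $T$ the set $T^n$ lies in one class. Summing over $u\in T^n$ completes the proof.
\end{proof}

\begin{example}\label{ex:D}
For an integer $q\ge2$, let
\[
\cD_q=\{(0,y,0):0\le y<q\}\cup\{(1,0,z):0\le z<q\}.
\]
All three graphs $G_{ij}$ are connected. Also $d_{12}(0)=d_{13}(1)=q$ and $d_{12}(1)=d_{13}(0)=1$. Hence $\Lambda(\cD_q)\ge2q^2$ and $\lambda(\cD_q)\ge q(q+1)$. By Theorem~\ref{thm:lb} and~\eqref{eq:pad},
\[
\rho(\cD_q)=\log\Lambda(\cD_q)=1+2\log q .
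\]
Negating the second coordinate of $\cD_2=\{000,010,100,101\}$ gives $\{\bm x:x_3\le x_1\le x_2\}$. So $\cD_2$ is the chain up to symmetry, and we recover the value $\rho(\cC)=3$ of~\cite{ARNPP}.
\end{example}

\section{3SS for Blocks of Binary Secrets}\label{sec:binary}
Call two binary domains \emph{equivalent} if they differ by negations and a permutation of the coordinates. Equivalent domains have the same $\lambda$, $\Lambda$ and $\rho(\cS^n)$.

\begin{theorem}\label{thm:main}
Let $\cS\subseteq\{0,1\}^3$ be non-empty. Then $\rho(\cS)=\log\Lambda(\cS)$. Moreover:
\begin{enumerate}
\item If $\cS$ is not equivalent to $\cC$, then for every $n\ge1$,
\[\rho(\cS^n)=n\rho(\cS)=n\log\lambda(\cS).\]
\item If $\cS$ is equivalent to $\cC$, then $\rho(\cS)=3$, whereas
\[
2.653<\log(2\sqrt2+2\sqrt3)\le\rho_\infty(\cS)<3-2\cdot10^{-6}.
\]
\end{enumerate}
\end{theorem}

\subsection{A Scheme That Saves Randomness for the Chain}
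Our schemes send each party a short \emph{tag}, which tells it which linear equations to read from its shares. The following lemma accounts for the randomness of any such scheme.

\begin{lemma}\label{lem:tag}
Let $\F$ be a finite field with $|\F|\ge4$, and let $V_{12},V_{23},V_{31}$ be finite-dimensional spaces over $\F$. Let $\Omega,\cT_1,\cT_2,\cT_3$ be finite sets. Suppose that each $\bm x\in\cS$ and $\omega\in\Omega$ determine tags $\tau_i=\tau_i(\bm x,\omega)\in\cT_i$. Suppose also that each pair $(x_i,\tau_i)$ that arises is assigned a non-empty affine space $\cA_i(x_i,\tau_i)\subseteq V_{ij}\times V_{ik}$ of dimension at most $r$. Assume, for each $i$, that:
\begin{enumerate}
\item[(a)] for uniform $\omega$, the distribution of $\tau_i$ depends only on $x_i$;
\item[(b)] for a fixed tag $\tau_i$, the spaces $\cA_i(x_i,\tau_i)$ of different secrets $x_i$ are disjoint;
\item[(c)] for all $\bm x$ and $\omega$, each pair in $\cA_i(x_i,\tau_i)$ extends to a triple whose other two pairs lie in $\cA_j(x_j,\tau_j)$ and $\cA_k(x_k,\tau_k)$.
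\end{enumerate}
Then $\rho(\cS)\le r\log|\F|+\log|\Omega|+\sum_i\log|\cT_i|$.
\end{lemma}
\begin{proof}
Fix $\bm x$ and $\omega$. Let $\cU$ be the affine space of triples whose three pairs lie in the respective spaces $\cA_i$. By (c), the projection $\pi_i$ onto the pair of $\p_i$ maps $\cU$ onto $\cA_i$.

A standard general-position argument gives an affine map $\gamma:\F^r\to\cU$ such that every $\pi_i\circ\gamma$ is onto $\cA_i$. Translate $\cU$ to contain the origin, and choose $r$ vectors of $\cU$ in succession. Suppose the projections of the vectors chosen so far do not span $\pi_i(\cU)$. Then the vectors that fail to enlarge this span form a proper subspace, which contains at most a quarter of $\cU$. There are at most three such subspaces, so the next vector can avoid all of them. After $r$ steps all three spans are full, and the chosen vectors define $\gamma$.

The dealer draws $\omega$ uniformly and applies the map $\gamma$ for $(\bm x,\omega)$ to a uniform point of $\F^r$. It appends the three tags to the resulting shares by padding. This uses the stated amount of randomness, and it is correct by (b).

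Given $\omega$, the pair of vectors seen by $\p_i$ is uniform on $\cA_i(x_i,\tau_i)$. By (a), the joint distribution of this pair and $\tau_i$ depends only on $x_i$. The rest of the view amounts to three independent uniform symbols. This proves privacy.
\end{proof}

The scheme for $\cC^n$ uses shares slightly shorter than $2n$ bits, although each share must serve two secrets of $n$ bits. A secret whose weight is far from $n/2$ can be compressed. Secrets whose weights are near $n/2$ are almost equal, because they are nested, and so they have a block in common. We let them use the same part of the shares for that block. Its position depends on the other parties' secrets, so the tags must hide it. As in~\cite{MS,FY}, blocks are stored as values of polynomials.

\begin{proposition}\label{prop:scheme}
For $n=200\cdot2^{17}$, we have $\rho(\cC^n)<3n-56$.
\end{proposition}
\begin{proof}
Put $\ell=200$ and $m=2^{17}$, so that $n=m\ell$. The field $\F=\F_{2^\ell}$ contains $\F_4=\{0,1,\zeta,\zeta^2\}$, where $1+\zeta+\zeta^2=0$. Cut each $u\in\{0,1\}^n$ into blocks $u[t]\in\F$, indexed by $t\in\Z_m$.

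Call $u$ \emph{balanced} if its Hamming weight differs from $n/2$ by less than $m/2$, and \emph{skewed} otherwise. By Hoeffding's inequality~\cite{Hoe}, the number of skewed strings is at most
\[
2^{n+1}e^{-m^2/(2n)}=2^{n+1}e^{-327.68}<2^{n-2\ell}.
\]
Fix an injection $\mathrm{enc}$ from the skewed strings into $\F^{m-2}$.

A triple in $\cC^n$ satisfies $x_1\le x_2\le x_3$ in each position. If it has at least two balanced secrets, the smallest and largest of these differ in fewer than $m$ positions. Hence there is an index $t^*=t^*(\bm x)$ at which all its balanced secrets have the same block.

\emph{Shares and equations.} Let $\Gamma=\Z_m^2$, and put
\[
v_1=(1,0),\qquad v_2=(0,1),\qquad v_3=(1,1).
\]
Each line $\{p+tv_i:t\in\Z_m\}$ has $m$ points. Two lines through $p$ in different directions meet only at $p$. Take sets $Q_1,Q_2,Q_3$ of size $m-2$, and identify the disjoint union $\Gamma\sqcup Q_1\sqcup Q_2\sqcup Q_3$ with an arbitrary subset of $\F$. Sums of points of $\Gamma$ are always computed in $\Z_m^2$.

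Each $V_{ij}$ is the space of polynomials over $\F$ of degree at most $2m-2$. Let $f_i=W_{ij}+W_{ik}$ be the sum of the two polynomials of $\p_i$. Its tag is a pair $(p_i,\alpha_i)\in\Gamma\times\F_4$, with $\alpha_i=0$ exactly when $x_i$ is skewed. If $x_i$ is balanced, $\cA_i$ is defined by the equations
\begin{equation}\label{eq:bal}
f_i(p_i+tv_i)=\alpha_i\,x_i[t],\qquad t\in\Z_m .
\end{equation}
If $x_i$ is skewed, $\cA_i$ is defined by
\begin{equation}\label{eq:skew}
f_i(p_i)=0,\qquad (f_i(z))_{z\in Q_i}=\mathrm{enc}(x_i).
\end{equation}
In either case the tag and $f_i$ determine $x_i$, so (b) holds.

Let $E_i$ be the set of points at which $f_i$ is prescribed, and let $b_i(z)$ be the value prescribed at $z\in E_i$. The set $E_i$ has $m$ points in~\eqref{eq:bal} and $m-1$ points in~\eqref{eq:skew}. Evaluations at up to $2m-1$ distinct points are linearly independent. Hence $\cA_i$ is non-empty, and
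\[
\dim\cA_i=2(2m-1)-|E_i|\le3m-1 .
\]

\emph{Tags.} Let $\omega=(p,\alpha)$ range over $\Omega=\Gamma\times(\F_4\setminus\{0\})$.

\emph{Case 1: at most one secret is balanced.} Set $p_i=p+(i,2i)$ for all $i$, and set $\alpha_i=\alpha$ if $x_i$ is balanced. The differences $p_j-p_i$ are $\pm(1,2)$ or $\pm(2,4)$, and none is a multiple of $v_1$, $v_2$ or $v_3$. Thus $E_1,E_2,E_3$ are pairwise disjoint.

\emph{Case 2: at least two secrets are balanced.} Set $p_i=p-t^*v_i$ if $x_i$ is balanced, and $p_i=p$ if it is skewed. If exactly two secrets are balanced, give both the multiplier $\alpha_i=\alpha$. If all three are balanced, set $\alpha_i=\zeta^i\alpha$. Now any two of the sets $E_i$ intersect exactly in $\{p\}$. The multipliers sum to zero and the balanced secrets agree in block $t^*$, so
\begin{equation}\label{eq:cycle}
b_1(p)+b_2(p)+b_3(p)=0 .
\end{equation}

In both cases, the tag of a balanced secret is uniform on $\Gamma\times(\F_4\setminus\{0\})$. The tag of a skewed secret is uniform on $\Gamma\times\{0\}$. This proves (a).

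\emph{Extension.} Let $(W_{ij},W_{ik})\in\cA_i$. The equations of the other two parties ask that
\begin{align*}
W_{jk}(z)&=W_{ij}(z)+b_j(z),&&z\in E_j,\\
W_{jk}(z)&=W_{ik}(z)+b_k(z),&&z\in E_k .
\end{align*}
These overlap only in Case~2, at $z=p$. There they agree, by~\eqref{eq:cycle} and $W_{ij}(p)+W_{ik}(p)=b_i(p)$. Moreover $|E_j\cup E_k|\le2m-1$: in Case~1 one of the two secrets is skewed, and in Case~2 the two sets share a point. Interpolation supplies $W_{jk}$, which proves (c).

Lemma~\ref{lem:tag} now gives
\begin{align*}
\rho(\cC^n)&\le(3m-1)\ell+\log(3m^2)+3\log(4m^2)\\
&=3n-58+\log3<3n-56.\qedhere
\end{align*}
\end{proof}
Since $56/n>2\cdot10^{-6}$, this proves the upper bound in part~2 of Theorem~\ref{thm:main}.

\subsection{Matching Lower Bounds for the Other Families}
By~\cite[Section~IV]{ARNPP}, there are $21$ equivalence classes of non-empty binary domains, called families. We keep their numbering. Families 1--3 have deterministic schemes, and family 14 is the class of $\cC$. Every other family has a scheme with the value of $|\mathcal R|$ shown in Table~\ref{tab:lb}.

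The representative of each family in~\cite[Table~I]{ARNPP} contains the subdomain listed for it here. For the last row, the first two coordinates must be exchanged first.

\begin{table}[t]
\centering
\caption{Lower bounds from Theorem~\ref{thm:lb}}\label{tab:lb}
\setlength{\tabcolsep}{3pt}
\begin{tabular}{|c|l|c|c|c|}\hline
Families&Subdomain&$\sum_u d_{12}(u)$&$D_{13}$&$|\mathcal R|$\\\hline
4--6&$000,001$&$1$&2&2\\
7--8&$000,011,101$&$1+1$&1&2\\
9--10&$000,001,100$&$1+1$&2&4\\
11--12&$000,001,010,100$&$2+1$&2&6\\
13&$000,001,010,111$&$2+1$&2&6\\
15--16&$000,001,010,100,110$&$2+2$&2&8\\
17--21&$000,001,011,100,110$&$2+2$&2&8\\\hline
\end{tabular}
\end{table}

In each listed subdomain, $G_{12}$ and $G_{13}$ are connected. So $\cX_1$ is a single class, $D_{13}$ is constant, and
\[
\lambda\ge D_{13}\sum_ud_{12}(u)=|\mathcal R|.
\]
By monotonicity of $\lambda$, we get $\log\lambda(\cS)\ge\rho(\cS)$ for every family in the table. For families 1--3 this is trivial. Theorem~\ref{thm:lb} then gives
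\[
n\rho(\cS)\le n\log\lambda(\cS)\le\rho(\cS^n)\le n\rho(\cS),
\]
which is part~1 of Theorem~\ref{thm:main}. Since $\lambda\le\Lambda\le2^{\rho}$, it also gives $\rho=\log\Lambda$ for these families. Example~\ref{ex:D} covers family 14.

Family 13 is the relation $x_1=x_2\wedge x_3$. Appendix~\ref{app:and} derives the following consequence.

\begin{corollary}\label{cor:and}
Suppose that $\p_2$ and $\p_3$ have inputs $x_2,x_3\in\{0,1\}^n$, and that $\p_1$ has no input. The parties have independent finite random tapes and interact over pairwise private links. Suppose that $\p_1$ always outputs $x_1=x_2\wedge x_3$, and that the joint distribution of the two transcripts of each $\p_i$ depends only on $x_i$. Then the tapes have total entropy at least $n\log6$.
\end{corollary}

\subsection{An Amortized Lower Bound for the Chain}
It remains to prove the lower bound in part~2 of Theorem~\ref{thm:main}. Since $\lambda(\cC)=6$, Theorem~\ref{thm:lb} gives only $\log6\approx2.585$. We do better by combining the constraints of all three parties.

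\begin{proposition}
Every 3SS scheme for $\cC^n$ satisfies $H(R)\ge n\log(2\sqrt2+2\sqrt3)$.
\end{proposition}
\begin{proof}
Work with the equivalent domain $\cD_2^n$, and write $(A,B,C)=(W_{12},W_{23},W_{31})$. All three graphs are connected. So each share has a distribution that does not depend on the secrets, and each party has a single class. By~\eqref{eq:share},
\begin{equation}\label{eq:AC}
H(A)\le H(R)-n,\qquad H(C)\le H(R)-n .
\end{equation}

Draw the positions of $\bm X$ independently, giving $010$, $100$ and $101$ the probabilities $1-\theta$, $2\theta/3$ and $\theta/3$. By the chain rule,
\begin{align}
H(A)\ge I(A;B,C|\bm X)
={}&I(A;B|\bm X)+I(A;C|\bm X)\notag\\
&+I(B;C|A,\bm X)\notag\\
&-I(B;C|\bm X).\label{eq:four}
\end{align}
Claim~\ref{cl:kraft} and Gibbs' inequality give $\E\,I_{X_i}\ge H(X_i)$. Hence each of the first two terms on the right is at least $nh(\theta)$.

For the third term, we use in turn privacy against $\p_1$, conditioning, correctness for $\p_3$, and privacy against $\p_2$:
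\begin{align*}
H(C|A,\bm X)&=H(C|A,X_1,X_2)\\
&\ge H(C|A,B,X_1,X_2)\\
&=H(X_3,C|A,B,X_1,X_2)\\
&=H(X_3|X_1,X_2)+H(C|A,B,\bm X).
\end{align*}
Thus $I(B;C|A,\bm X)\ge n\theta h(1/3)$.

For the last term, $\log d_{31}(w)$ is the number of zeros in the string $w$. Claim~\ref{cl:cond} therefore gives
\[
I(B;C|\bm X)=H(C)-H(C|B,\bm X)\le H(C)-n(1-\theta/3).
\]
Substitute these bounds into~\eqref{eq:four}. Since $h(1/3)-1/3=\log(3/2)$, we obtain
\[
H(A)+H(C)\ge n\bigl(1+2h(\theta)+\theta\log\tfrac32\bigr).
\]
At $\theta=\sqrt3/(\sqrt2+\sqrt3)$, the right side equals $2n\log(\sqrt2+\sqrt3)$. Now apply~\eqref{eq:AC}.
\end{proof}
This completes the proof of Theorem~\ref{thm:main}.

\section{Discussion}\label{sec:disc}
The two families left open in~\cite{ARNPP} behave differently. For family 13, the earlier amortized bound was loose and joint sharing does not help. For family 14, joint sharing helps, so no bound that extends additively to $n$ triples can reach $\rho(\cC)$.

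The saving is much greater over larger alphabets. The following is proved in Appendix~\ref{app:q}.

\begin{theorem}\label{thm:q}
For $q\ge4$, the domain $\cD_q$ of Example~\ref{ex:D} satisfies
\[
\log(q^2+q)\le\rho_\infty(\cD_q)\le4\log(1+\sqrt q).
\]
Consequently $\rho(\cD_q)-\rho_\infty(\cD_q)\to1$ as $q\to\infty$.
\end{theorem}

The two bounds of Theorem~\ref{thm:lb} differ by at most one bit per triple. Theorem~\ref{thm:q} shows that this difference cannot be reduced in general.

We have not determined $\rho_\infty(\cC)$, nor the least $n$ with $\rho(\cC^n)<3n$. The constants in Proposition~\ref{prop:scheme} were chosen to keep the proof short. Our lower bounds assume perfect security, and we make no claim about the relaxed asymptotic notion mentioned in~\cite{ARNPP}.

\appendices
\section{Comparison with the Earlier Bound}\label{app:compare}
\begin{proof}[Proof of Proposition~\ref{prop:compare}]
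Let $\bm Y$ take values in $\cS$, and let $K_{ik}$ be the component of $G_{ik}$ that contains the edge $(Y_i,Y_k)$. It is a function of $Y_i$ and also of $Y_k$. Hence
\[
RI(Y_i;Y_k)\le H(Y_i|K_{ik})-H(Y_i|Y_k).
\]
Since $H(Y_j|Y_i,Y_k)\le\E\log d_{ij}(Y_i)$, it follows that
\[
H(Y_i,Y_j|Y_k)+RI(Y_i;Y_k)\le\E\log d_{ij}(Y_i)+H(Y_i|K_{ik}).
\]
The right side depends only on the distribution of $Y_i$.

Put $\bar s=3-s$. Apply the last inequality to $\bm X'$ with $(i,j,k)=(s,\bar s,3)$, and to $\bm X''$ with $(i,j,k)=(1,3,2)$. With components now referring to $\bm X$, this bounds~\eqref{eq:old} by
\[
\E\log\bigl(d_{s\bar s}(X_s)\,d_{13}(X_1)\bigr)+H(X_s|K_{s3})-H(K_{12}).
\]
Let $T$ be the class of $X_s$. It carries the same information as $(K_{12},K_{s3})$, so $H(X_s|K_{s3})-H(K_{12})\le H(X_s|T)$.

For either value of $s$, the number $D_{s3}(X_s)$ is the largest number of elements of $\cS$ that project to one edge of $K_{12}$. Thus $d_{13}(X_1)\le D_{s3}(X_s)$. Writing $g(u)=d_{s\bar s}(u)D_{s3}(u)$, we conclude that~\eqref{eq:old} is at most
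\[
H(X_s|T)+\E\log g(X_s)\le\E\log\sum_{u\in T}g(u)\le\log\lambda(\cS),
\]
by Jensen's inequality within each class. Finally, $\lambda$ is unchanged by permuting the parties.
\end{proof}

\section{Secure Computation of Many ANDs}\label{app:and}
\begin{proof}[Proof of Corollary~\ref{cor:and}]
Let $R$ be the triple of tapes, and let $W_{ij}$ be the transcript between $\p_i$ and $\p_j$. We show that this is a 3SS scheme for $\{000,001,010,111\}^n$. Theorem~\ref{thm:lb} and Table~\ref{tab:lb} then give the result.

Privacy is assumed. Correctness follows from the usual cut-and-paste argument (cf.~\cite{DPP}). Suppose two executions of positive probability give $\p_i$ the same transcripts. In the first execution, replace its input and tape by those from the second. The result has positive probability and the same transcripts as the first.

For $i=1$, this execution has the inputs of the first and the output of the second. So the two outputs agree, and the transcripts of $\p_1$ determine $x_1$.

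For $i=2$, suppose a pair of transcripts occurs with both $x_2$ and $x_2'$. By privacy it occurs on inputs $(x_2,1^n)$. The replacement gives an execution on $(x_2',1^n)$ with output $x_2$, so $x_2=x_2'$. The case $i=3$ is symmetric.
\end{proof}

\section{A Scheme for Larger Alphabets}\label{app:q}
\begin{proof}[Proof of Theorem~\ref{thm:q}]
The lower bound and the value of $\rho(\cD_q)$ follow from Example~\ref{ex:D} and Theorem~\ref{thm:lb}. For the upper bound, apply Lemma~\ref{lem:tag} to $\cD_q^n$ with $\F=\F_4$ and $|\Omega|=1$. Let $\tau_i$ be the number of nonzero entries of $x_i$, so that (a) holds.

The numbers of strings with these tags are
\[
N_1=\binom n{\tau_1},\qquad N_j=\binom n{\tau_j}(q-1)^{\tau_j}\quad(j=2,3).
\]
On $\cD_q^n$ we have $\tau_2\le n-\tau_1$ and $\tau_3\le\tau_1$. Put $\sigma=\sqrt q$. By the binomial theorem,
\[
\binom n\tau\le(1+\sigma)^n\sigma^{-\max\{\tau,\,n-\tau\}}.
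\]
In particular $N_j\le(1+\sigma)^n\sigma^{\tau_j}$ for $j=2,3$. It follows that $N_1N_2$ and $N_1N_3$ are at most $(1+\sigma)^{2n}$. Since $\tau_2+\tau_3\le n$, we also have $N_2N_3\le4^nq^n\le4^n(1+\sigma)^{2n}$.

Set $a=\lceil n\log(1+\sigma)\rceil+2$, and
\[
L_1=\lceil\log_4N_1\rceil,\quad L_j=\max\{n,\lceil\log_4N_j\rceil\}\quad(j=2,3).
\]
We have $L_1\le n/2+1$, and $a\ge3n/2+2$ because $q\ge4$. Together with the three product bounds, this gives
\begin{equation}\label{eq:fit}
L_1+L_2\le a,\quad L_1+L_3\le a,\quad L_2+L_3\le a+n .
\end{equation}

Encode $x_i$ injectively, among the strings with its tag, by a word in $\F_4^{L_i}$. Take $V_{12}=V_{31}=\F_4^a$ and $V_{23}=\F_4^{a+n}$. The space $\cA_i$ requires this word to be the sum of two segments of length $L_i$:
\begin{itemize}
\item for $\p_1$, the suffix of $W_{12}$ and the suffix of $W_{31}$;
\item for $\p_2$, the prefix of $W_{12}$ and the prefix of $W_{23}$;
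\item for $\p_3$, the prefix of $W_{31}$ and the suffix of $W_{23}$.
\end{itemize}
Condition (b) is immediate. By~\eqref{eq:fit}, the two segments used in any one share are disjoint. They can therefore be filled in separately, which gives (c).

The dimensions are $2a-L_1$ for $\p_1$ and $2a+n-L_j$ for $\p_j$, $j=2,3$. Each is at most $2a$. Hence
\[
\rho(\cD_q^n)\le4a+3\log(n+1).
\]
Divide by $n$ and let $n\to\infty$. As $q\to\infty$, both bounds in the theorem are $2\log q+o(1)$, while $\rho(\cD_q)=1+2\log q$.
\end{proof}

\end{document}
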